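# Optimum Overrelaxation for Convex Problems with Two Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much the Gauss-Seidel method can be accelerated when it minimizes a strongly convex function with Lipschitz gradient over two blocks of unknowns. For quadratic functions with condition number $\kappa$, overrelaxation gains a factor of about $\sqrt\kappa$. We prove that for general functions, in the worst case over all dimensions, the greatest possible gain tends to one as $\kappa\to\infty$. This holds for all adaptive and randomized methods that use only exact block minimizers and function values. We also show that the nonlinear Accelerated Overrelaxation (AOR) method converges for all such functions exactly when $0\le r\le1$ and $0<\omega\le1$. Finally, suppose the Hessian stays within a factor $1\pm\varepsilon$, $\varepsilon\le1/32$, of a fixed matrix with identity diagonal blocks and condition number at most $\kappa$. Then the optimum worst-case gain has order $\min(\varepsilon^{-1},\sqrt\kappa)$ for Successive Overrelaxation (SOR) and $\min(\varepsilon^{-2},\sqrt\kappa)$ for AOR.

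## 1. Introduction

Hadjidimos [1] introduced the AOR method in the expectation that its two parameters, well chosen, would outperform other methods of its kind. He left their optimum values open. For consistently ordered linear systems with real Jacobi eigenvalues these values were found in [2]. When zero is one of the eigenvalues, they give back the optimum SOR method of Young [3], with its square-root gain over Gauss-Seidel.

Relaxation has long been applied to nonlinear convex problems as well [4]. Young's theory remains valid asymptotically near a minimizer at which the Hessian is continuous and positive definite [5]. Global acceleration with two blocks is known when the coupling is quadratic [6], and when gradients may be used along with the block minimizers [7], [8]. We know of no result that decides whether the block minimizers suffice in general. They are all the information used by SOR, AOR, and Chebyshev or Anderson extrapolation of the Gauss-Seidel method.

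The main purpose of this paper is to settle that question, with the sharp constant. We consider strongly convex functions of two blocks with Lipschitz gradient and condition number $\kappa$, in unrestricted dimension. Theorem 2 and its corollary show that the best method based on block minimizers and function values needs, in the worst case,
$$(1+o(1))\,\frac\kappa4\log\frac1\delta\qquad(\kappa\to\infty)$$
block minimizations to reduce the error in the function value by a factor $\delta\le1/2$. The Gauss-Seidel method attains this number. The reason is that a convex function can have exactly the same block solution maps as a *nonsymmetric* linear system (Lemma 3).

Two further results concern the AOR method itself. Theorem 1 shows that the square of parameters found in [1, Section 3] for diagonally dominant matrices is the exact domain of convergence for these convex problems. Theorem 3 shows that for nearly quadratic functions the second parameter squares the worst-case gain of SOR, until the gain reaches $\sqrt\kappa$.

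The closest negative results we know concern particular methods: the heavy-ball method [9], and conjugate gradients with variable preconditioning [10]. The construction of bad functions by interpolation is taken from [11], and the use of cycles from [9]. The proof of Lemma 4 combines the Bernstein-Walsh argument with the reduction of adaptive methods to block Krylov spaces [12], as is done for nonsymmetric linear systems in [13]. Section 5 has counterparts for gradients with relative errors. There acceleration is known to survive errors of order $\kappa^{-1/4}$, and potential theory has been applied to lower bounds; see [14].

## 2. The Nonlinear AOR Method

We minimize $f(z)$, where $z=(x,y)\in\mathbb R^N\times\mathbb R^N$ and $N$ is arbitrary. For a symmetric positive definite $H$ we put $|z|_H^2=\langle Hz,z\rangle$. For $0<\varepsilon<1$, let $\mathcal F(H,\varepsilon)$ be the class of functions for which
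$$f-\tfrac12(1-\varepsilon)|z|_H^2\qquad\text{and}\qquad\tfrac12(1+\varepsilon)|z|_H^2-f$$
are convex. Throughout, $\kappa>1$ and
$$\mu=\frac{\kappa-1}{\kappa+1},\qquad\sigma=1-\mu^2=\frac{4\kappa}{(\kappa+1)^2},\qquad\mathcal F_\kappa=\mathcal F(I,\mu).\tag{2.1}$$
Up to a positive factor, $\mathcal F_\kappa$ consists of the $m$-strongly convex functions with $\kappa m$-Lipschitz gradient.

We write $z^*$ for the minimizer and $f^*$ for the minimum, and set
$$X(y)=\arg\min_xf(x,y),\qquad Y(x)=\arg\min_yf(x,y),$$
$$\Phi(x)=f(x,Y(x))-f^*,\qquad\Psi(y)=f(X(y),y)-f^*.$$
The functions $\Phi$ and $\Psi$ are strongly convex. One evaluation of $X$ or $Y$ is called a *block solve*.

For real $r$ and $\omega$, the nonlinear AOR method is
$$\begin{aligned}\tilde x_n&=(1-r)x_n+rX(y_n),\\x_{n+1}&=(1-\omega)x_n+\omega X(y_n),\\y_{n+1}&=(1-\omega)y_n+\omega Y(\tilde x_n).\end{aligned}\tag{2.2}$$
For quadratic $f$ this is the block form of scheme (2.5) of [1]. The choice $r=\omega$ gives nonlinear SOR, and $r=\omega=1$ gives Gauss-Seidel.

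We shall compare (2.2) with a much wider family. A *method with $n$ block solves* is any measurable procedure, possibly adaptive and randomized, that obeys the following rules.

- It writes down at most $M$ vectors of $\mathbb R^N$, where $M$ is arbitrary but independent of $N$.
- At most $n$ times, it receives $X(v)$ or $Y(v)$ for a vector $v$ it has written down.
- It may freely use the values of $f$ on $W\times W$, where $W$ is the span of all vectors written or received so far.
- Its output $\hat z$ is a pair of vectors it has written down.

The method knows the class of $f$ but has no other access to $f$. Unlimited memory, safeguards, exact line searches and exact minimization over $W\times W$ are all allowed.

We need two known results.

**LEMMA 1.** *Let $(z_i,f_i,G_i)$ be any family of points, numbers and vectors. Put $\Delta z=z_j-z_i$, $\Delta G=G_j-G_i$ and $T_{ij}=f_j-f_i-\frac12\langle G_i+G_j,\Delta z\rangle$. If*
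$$4\varepsilon|T_{ij}|\le2\langle\Delta G,\Delta z\rangle-|\Delta G|^2_{H^{-1}}-(1-\varepsilon^2)|\Delta z|_H^2\tag{2.3}$$
*for all $i,j$, then some $f\in\mathcal F(H,\varepsilon)$ satisfies $f(z_i)=f_i$ and $\nabla f(z_i)=G_i$ for all $i$.*

*Proof.* The extension theorem of Wells [15], [16] states that data $(z_i,w_i,s_i)$ in a Hilbert space extend to a function with $\varepsilon$-Lipschitz gradient if, for all $i,j$,
$$4\varepsilon\left|w_j-w_i-\tfrac12\langle s_i+s_j,\Delta z\rangle\right|\le\varepsilon^2|\Delta z|^2-|s_j-s_i|^2.$$
Apply it in the inner product of $H$, with $w_i=f_i-\frac12|z_i|_H^2$ and $s_i=H^{-1}G_i-z_i$. The condition becomes (2.3). Adding $\frac12|z|_H^2$ to the extension gives $f$. ∎

**LEMMA 2.** *If $f\in\mathcal F_\kappa$, then $\Phi(X(y))\le\mu^2\Psi(y)$ and $\Psi(Y(x))\le\mu^2\Phi(x)$.*

*Proof.* By [17], an exact line search along the gradient multiplies $f-f^*$ by at most $\mu^2$. At $(X(y),y)$ the gradient lies in the second block, so minimizing over that block does at least as well. The second inequality is symmetric. ∎

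## 3. Strongly Convex Functions

In this section the condition number is unrestricted.

**THEOREM 1.** *Method (2.2) converges to $z^*$ for every $N$, every $\kappa$, every $f\in\mathcal F_\kappa$ and every initial vector if and only if $0\le r\le1$ and $0<\omega\le1$.*

*Proof.* Let the parameters lie in this square, and put $E_n=\max(\Phi(x_n),\Psi(y_n))$. Lemma 2 and convexity give in turn
$$\Phi(X(y_n))\le\mu^2E_n,\qquad\Phi(\tilde x_n)\le E_n,\qquad\Psi(Y(\tilde x_n))\le\mu^2E_n.$$
Hence $E_{n+1}\le(1-\omega\sigma)E_n$, which proves convergence.

Now let the parameters lie outside the square. If $\omega\notin(0,2)$, the method fails for $f=\frac12|z|^2$. For $0<\omega<2$ we construct a cycle.

Let $N\ge4$, and let $e_n$ be the coordinate vectors of $\mathbb R^N$, with indices modulo $N$. Define
$$b_k=\frac{\omega(1-\omega)^{k-1}}{1-(1-\omega)^N},\qquad a_k=(1-r)b_k\quad(k<N),\qquad a_N=r+(1-r)b_N,$$
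$$x_n=y_n=\sum_{k=1}^Nb_ke_{n-k},\qquad\tilde x_n=\sum_{k=1}^Na_ke_{n-k}.$$
Both coefficient sequences have sum one. These vectors satisfy (2.2) provided that
$$X(y_n)=Y(\tilde x_n)=e_n\quad\text{for all }n.\tag{3.1}$$

One of the two sequences has a unique smallest term, and that term is negative:

- if $\omega>1$, it is $b_2$;
- if $\omega\le1$ and $r>1$, it is $a_1$;
- if $\omega\le1$ and $r<0$, it is $a_N$, once $N$ is large.

Call this term $-\alpha$ and its index $k_0$. Let $(p_n)$ be the corresponding family, either $(y_n)$ or $(\tilde x_n)$, and let $(p_n')$ be the other family.

The $N$ vectors $p_n'$ have equal length, and they are distinct. For $(y_n)$ this holds because $|b_1|>|b_k|$ for $k>1$. For $(\tilde x_n)$ we need it only when $\omega>1$. In that case either $r=1$ and $\tilde x_n=e_n$, or $a_1,\dots,a_{N-1}$ are distinct, so that no nontrivial cyclic shift fixes the sequence.

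We prescribe two kinds of data, with a small $\tau>0$.

- A point of the first kind has $p_n$ in the block to which $p_n$ belongs, and $e_n$ in the other block. Its value is $0$. Its gradient is $-e_{n-k_0}$ in the block of $p_n$ and zero in the other.
- A point of the second kind is formed in the same way from $p_n'$ and $e_n$. Its value is $-\alpha/2$. Its gradient is $\tau p_n'$ in the block of $p_n'$ and zero in the other.

For distinct data, the inequalities $f_j-f_i>\langle G_i,z_j-z_i\rangle$ read
$$0>\langle-e_{n-k_0},p_l-p_n\rangle\quad(l\ne n),\qquad-\alpha/2>\langle-e_{n-k_0},e_l-p_n\rangle,$$
$$0>\tau\langle p_n',p_l'-p_n'\rangle\quad(l\ne n),\qquad\alpha/2>\tau\langle p_n',e_l-p_n'\rangle.$$
The first two follow from the choice of $k_0$. The third holds for distinct vectors of equal length, and the fourth holds for small $\tau$.

It follows that $|T_{ij}|<\frac12\langle\Delta G,\Delta z\rangle$ for $i\ne j$. Multiply all values and gradients by a sufficiently small positive number. Then (2.3) holds strictly for $i\ne j$ with $H=I$ and $\varepsilon=1$. Since the data are finite, it also holds for some $\varepsilon<1$. Lemma 1 gives a function in some $\mathcal F_\kappa$ that satisfies (3.1), and on it the method cycles. ∎

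## 4. Functions with a Given Condition Number

We begin with two lemmas, which will also serve in Section 5. For that purpose, let $\mathcal N_{\kappa,\varepsilon}$ be the union of the classes $\mathcal F(H,\varepsilon)$ over all
$$H=\begin{bmatrix}I&-B\\-B^T&I\end{bmatrix},\qquad\|B\|\le\mu.\tag{4.1}$$
These are the positive definite matrices with identity diagonal blocks and condition number at most $\kappa$.

For $\lambda=a+ib$, $c>0$ and $|\beta|<1$, put
$$A_\pm=2c(1\pm a)-\frac{c^2}{1\mp\beta}-(1-\varepsilon^2)(1\mp\beta)|1\pm\lambda|^2,$$
and consider the conditions
$$A_+\ge0,\qquad A_-\ge0,\qquad A_+A_-\ge4\varepsilon^2c^2b^2.\tag{4.2}$$
We call $\lambda$ *admissible for $\mathcal F_\kappa$* if (4.2) holds with $\varepsilon=\mu$, $\beta=0$ and some $c>0$. We call it *admissible for $\mathcal N_{\kappa,\varepsilon}$* if (4.2) holds with some $\beta\in[-\mu,\mu]$ and some $c>0$.

Below, $\mathcal C$ denotes either class. We identify $\mathbb C^k$ with the real Euclidean space $\mathbb R^{2k}$.

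**LEMMA 3.** *Let $\lambda_1,\dots,\lambda_k$ be admissible for $\mathcal C$, with constants $c_j,\beta_j$. Put $R=\operatorname{diag}(\lambda_j)$ and $C=\operatorname{diag}(c_j)$. Then there is an $f\in\mathcal C$ on $\mathbb C^k\times\mathbb C^k$, with $z^*=0$, such that for all $x,y$*
$$X(y)=Ry,\qquad Y(x)=Rx,\qquad\Psi(y)=\tfrac12\langle Cy,y\rangle.$$

*Proof.* Take $H$ from (4.1) with $B=\operatorname{diag}(\beta_j)$. At every point $(Ry,y)$ prescribe the gradient $(0,Cy)$. At every point $(x,Rx)$ prescribe the gradient $(Cx,0)$. In both cases prescribe the value $\frac12\langle G,z\rangle$. Any interpolant in $\mathcal F(H,\varepsilon)$ has the stated properties, so it remains to verify (2.3).

Here $2T_{ij}=\langle G_j,z_i\rangle-\langle G_i,z_j\rangle$. For two points of the same family $T_{ij}=0$, and (2.3) is the same as the condition between their difference and the origin. The origin belongs to both families. It is therefore enough to treat $z_i=(Ry,y)$ and $z_j=(x,Rx)$. By summation we may take $k=1$.

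Put $u=(x-y)/\sqrt2$ and $v=(x+y)/\sqrt2$. The vectors $(1,1)/\sqrt2$ and $(1,-1)/\sqrt2$ are eigenvectors of $H$, with eigenvalues $1-\beta$ and $1+\beta$. In this basis
$$\Delta z=\big((1+\lambda)u,\,(1-\lambda)v\big),\qquad\Delta G=(cu,\,cv).$$
Thus the right side of (2.3) equals $A_+|u|^2+A_-|v|^2$. On the left,
$$|T_{ij}|=c\,|b|\,|\operatorname{Im}(y\bar x)|=c\,|b|\,|\operatorname{Im}(v\bar u)|\le c\,|b|\,|u|\,|v|.$$
Hence (4.2) implies (2.3). ∎

For $t>0$, define a lens and two numbers by
$$\Lambda_t=\{\lambda:\ |\lambda|^2+2\mu t|\operatorname{Im}\lambda|\le\mu^2\},\qquad\gamma=\frac{\pi}{\pi+2\arctan t},\qquad q=\frac{\kappa^\gamma-1}{\kappa^\gamma+1}.\tag{4.3}$$

We measure errors relative to $\Psi(0)$, the error in the function value after the first block solve from the origin. Let $\mathcal E_n(\mathcal C)$ be the infimum, over all methods with $n$ block solves, of
$$\sup\frac{\mathbb E\,[f(\hat z)-f^*]}{\Psi(0)}.$$
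The supremum runs over all $N$ and all $f\in\mathcal C$ with $\Psi(0)>0$.

**LEMMA 4.** *If every point of $\Lambda_t$ is admissible for $\mathcal C$, then $\mathcal E_n(\mathcal C)\ge q^{2n}$.*

*Proof.* The lens has vertices $\pm\mu$ and exterior angles $\pi/\gamma$. Consequently
$$\zeta=\frac{1-s^\gamma}{1+s^\gamma},\qquad s=\frac{\lambda-\mu}{\lambda+\mu},$$
maps its exterior conformally onto the unit disc, with $\infty\mapsto0$ and $1\mapsto q$.

Let $P$ be a polynomial of degree at most $n$ with $P(1)=1$. The function $\zeta^nP(\lambda(\zeta))$ is analytic in the disc and continuous on its closure, and at $\zeta=q$ it equals $q^n$. Poisson's formula and the Cauchy-Schwarz inequality show that the mean of $|P|^2$ is at least $q^{2n}$, for a probability measure on $\partial\Lambda_t$ that does not depend on $P$.

Only finitely many moments of this measure are involved. By Carathéodory's theorem there are points $\lambda_1,\dots,\lambda_k\in\Lambda_t$ and positive weights $\alpha_j$ with sum one such that
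$$\sum_j\alpha_j|P(\lambda_j)|^2\ge q^{2n}\qquad(\deg P\le n,\ P(1)=1).\tag{4.4}$$

Apply Lemma 3 to $l$ copies of this list, and call the resulting function $f_0$. Then $\mathbb R^N$ is a sum of $l$ copies of $\mathbb C^k$. Put $\|y\|^2=\frac12\langle Cy,y\rangle$. Let $w$ have coordinates $(2\alpha_j/c_j)^{1/2}$ in the first copy and zero in the others.

For a uniformly distributed orthogonal matrix $U$ of order $N$, set
$$f_U(x,y)=f_0(U^Tx-w,\ U^Ty-w).$$
This function belongs to $\mathcal C$. It has $\Psi(y)=\|U^Ty-w\|^2$, so that $\Psi(0)=1$. Both of its block solution maps equal
$$v\mapsto U(RU^Tv+h),\qquad h=(I-R)w.$$

Run any method on $f_U$, and reveal to it at each moment the restriction of $U^T$ to its current space $W$. This determines $f_U$ on $W\times W$. Given all that has been revealed, $U$ remains uniformly distributed among the orthogonal matrices with that restriction. The space $S=U^TW$ grows in two ways.

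First, the method may write down a vector outside $W$. Its unit normal component is sent by $U^T$ to a uniformly distributed unit vector of $S^\perp$. We may generate that vector by projecting and normalizing a new independent standard Gaussian vector $g_j$. Then $S$ becomes $S+\mathbb Rg_j$.

Second, a block solve adds to $S$ a vector $Rs+h$ with $s\in S$.

By induction, the final space $S$ lies in $\mathcal K+\mathcal G$, where, with real spans,
$$\mathcal K=\operatorname{span}\{R^ih:\ 0\le i<n\},\qquad\mathcal G=\operatorname{span}\{R^ig_j:\ 0\le i\le n,\ 1\le j\le M\}.$$
So the second block $\hat y$ of the output satisfies $w-U^T\hat y=P(R)w-g$, with $g\in\mathcal G$ and $P$ as in (4.4).

Let $\Pi$ and $\Pi_1$ be the projections onto $\mathcal G$ and onto the first copy, orthogonal for $\|\cdot\|$. The vector $P(R)w$ lies in the first copy. Hence
$$f_U(\hat z)-f^*\ge\Psi(\hat y)\ge\|(I-\Pi)P(R)w\|^2\ge q^{2n}\big(1-\operatorname{tr}\Pi\Pi_1\big).$$
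Permutations of the copies commute with $R$ and $C$, and they preserve the Gaussian distribution. Therefore
$$\mathbb E\operatorname{tr}\Pi\Pi_1=\frac{\mathbb E\dim\mathcal G}{l}\le\frac{M(n+1)}{l}.$$
For some fixed $U$, the expected error is thus at least $q^{2n}(1-M(n+1)/l)$. Let $l\to\infty$. ∎

We can now prove the main result.

**THEOREM 2.** *Let $\gamma=\pi/(\pi+2\arctan\sqrt{2\sigma})$. Then $1-2\kappa^{-1/2}\le\gamma<1$, and for every $n\ge1$*
$$\left(\frac{\kappa^\gamma-1}{\kappa^\gamma+1}\right)^{2n}\le\mathcal E_n(\mathcal F_\kappa)\le\left(\frac{\kappa-1}{\kappa+1}\right)^{2n-2}.\tag{4.5}$$
*The Gauss-Seidel method satisfies the upper bound.*

*Proof.* The upper bound follows from Lemma 2. The estimate for $\gamma$ follows from $1-\gamma\le(2/\pi)\sqrt{2\sigma}$ and $\sigma\le4/\kappa$.

For the lower bound we show that every $\lambda=a+ib$ in $\Lambda_t$, with $t=\sqrt{2\sigma}$, is admissible. Put $p=|\lambda|$ and $d=\mu-p\ge0$, and choose
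$$c=1-\mu p=\sigma+\mu d.$$
With $\varepsilon=\mu$ and $\beta=0$ we find
$$A_\pm=2c-c^2-\sigma(1+p^2)\pm2(c-\sigma)a=d\,(\mu+p\pm2\mu a)\ge0.$$
Since $a^2=p^2-b^2$ and $c\le1$,
$$A_+A_-=d^2\big(d^2+4\mu pc+4\mu^2b^2\big)\ge c\,(\mu^2-p^2)^2+4\mu^2b^2d^2.$$
On the lens, $(\mu^2-p^2)^2\ge8\mu^2\sigma b^2$. Also $c^2\le2\sigma c+d^2$. Therefore
$$A_+A_-\ge4\mu^2b^2(2\sigma c+d^2)\ge4\mu^2c^2b^2.$$
This is (4.2), and Lemma 4 applies. ∎

Taking logarithms in (4.5), and using $\kappa^{1-\gamma}=1+O(\kappa^{-1/2}\log\kappa)$, we obtain the following.

**COROLLARY.** *As $\kappa\to\infty$, uniformly in $0<\delta\le1/2$, the least $n$ with $\mathcal E_n(\mathcal F_\kappa)\le\delta$ is*
$$\frac\kappa4\log\frac1\delta\cdot\left(1+O\!\left(\frac{\log\kappa}{\sqrt\kappa}\right)\right).$$
*The Gauss-Seidel method reaches this accuracy with a number of block solves given by the same formula.*

Thus $r=\omega=1$ is asymptotically optimum on $\mathcal F_\kappa$, both within the AOR family and among all the methods of Section 2.

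*Numerical Example.* By (4.5), no method can guarantee a rate of convergence on $\mathcal F_\kappa$ greater than $\log q/\log\mu$ times that of Gauss-Seidel. Table 1 compares this bound with the approximate gain of optimum SOR on the quadratic members of the class.

TABLE 1

| $\kappa$ | Gain of SOR, quadratic $f$ | Gain of any method, all $f\in\mathcal F_\kappa$ |
|---|---|---|
| $10^2$ | $10$ | at most $1.98$ |
| $10^4$ | $100$ | at most $1.18$ |
| $10^6$ | $1000$ | at most $1.03$ |

For $\kappa=100$ the lens contains $0.7i$. Hence there is a function of four real variables in $\mathcal F_{100}$ for which $X$ and $Y$ both equal $0.7$ times a rotation through a right angle. On it, Gauss-Seidel has convergence factor $0.49$ per sweep. SOR fails for every $\omega\ge20/17$, although Young's parameter for this $\kappa$ is about $1.67$.

## 5. Nearly Quadratic Functions

We now turn to $\mathcal N_{\kappa,\varepsilon}$. Let $\rho(r,\omega)$ be the supremum of $\limsup_n|z_n-z^*|^{1/n}$ for method (2.2), over all dimensions, all functions of this class and all initial vectors. The sign $\asymp$ means equality up to positive absolute constants. Recall that $\sigma\asymp1/\kappa$.

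**THEOREM 3.** *If $0<\varepsilon\le1/32$, then $1-\rho(1,1)\asymp\sigma$, and*
$$1-\inf_\omega\rho(\omega,\omega)\asymp\frac{\sigma}{\max(\varepsilon,\sqrt\sigma)},\qquad1-\inf_{r,\omega}\rho(r,\omega)\asymp\frac{\sigma}{\max(\varepsilon^2,\sqrt\sigma)}.$$
*The first order is attained by $r=\omega=2-\max(4\varepsilon,\sqrt\sigma)$. The second is attained by $\omega=1$, $r=2-\max(8\varepsilon^2,\sqrt\sigma)$.*

*Proof.* We divide the proof into four parts.

*Part I: Admissible numbers.* For any $0<\varepsilon<1$, the number $\lambda=a+ib$ is admissible if
$$|a|\le\mu,\qquad|b|\le\tfrac14\varepsilon(1-a^2).\tag{5.1}$$
Indeed, take $\beta=a$ and $c=1-a^2$. Since $|b|\le\frac12\varepsilon(1\pm a)$,
$$A_\pm=(1\mp a)\big[\varepsilon^2(1\pm a)^2-(1-\varepsilon^2)b^2\big]\ge\tfrac34\varepsilon^2c\,(1\pm a).$$
Hence $\sqrt{A_+A_-}\ge\frac34\varepsilon^2c^{3/2}\ge2\varepsilon c|b|$.

*Part II: Limits on the rate.* For $\lambda$ in (5.1), Lemma 3 with $k=1$ makes (2.2) a linear iteration. Its eigenvalues $\nu$ satisfy relation (5.3) of [1],
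$$(\nu-1+\omega)^2=\omega\lambda^2[r(\nu-1)+\omega].$$
We may assume $\rho=\rho(r,\omega)<1$. Taking $\lambda=0$ gives $0<\omega<2$. With $\nu=1-\omega s$ the relation becomes
$$s^2-(2-r\lambda^2)s+1-\lambda^2=0.\tag{5.2}$$
At $\lambda=\mu$ the roots have product $\sigma$ and sum $2-r\mu^2$. The root of smaller modulus shows that
$$1-\rho\le\omega\min\left(\sqrt\sigma,\ \frac{2\sigma}{|2-r\mu^2|}\right).\tag{5.3}$$

Suppose first that $r=\omega$. The number $\lambda=i(2-\omega)/\omega$ gives $\nu=-1$, so it cannot satisfy (5.1). Thus $\omega/(2-\omega)<4/\varepsilon$, and (5.3) yields
$$1-\rho\le\min(2\sqrt\sigma,\ 8\sigma/\varepsilon).$$

For general $r$, put $h=\varepsilon/32$. We claim that $1-\rho\le8\sigma/h^2$. This is trivial unless $\sigma\le h^2/8$, which we now assume.

Suppose that $|2-r|\le h^2$. Equation (5.2) has the root $s=ih$ when
$$1-\lambda^2=\frac{h^2+ih(2-r)}{1-irh},$$
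and then $|1-\lambda^2-h^2|\le4h^3$. Choose $\lambda=a+ib$ with $a\ge0$. We get successively $a\ge\frac12$, $|b|\le4h^3$ and $1-a^2\ge h^2/2$. So (5.1) holds, while $|\nu|=|1-i\omega h|>1$. This contradicts $\rho<1$.

Therefore $|2-r|>h^2$, and
$$|2-r\mu^2|=|\mu^2(2-r)+2\sigma|\ge h^2/2.$$
The claim follows from (5.3). Altogether,
$$1-\rho\le\min(2\sqrt\sigma,\ 2^{13}\sigma/\varepsilon^2).$$
Finally, $\lambda=\mu$ gives $\rho(1,1)\ge\mu^2$.

In the last two parts we take $z^*=0$ and use the following fact. Restricted to either block, $f$ has curvature between $1-\varepsilon$ and $1+\varepsilon$. Hence, if $d$ is the difference between a block and its minimizer, the other block being fixed, then the partial gradient $g$ satisfies
$$|g-d|\le\varepsilon|d|.\tag{5.4}$$

*Part III: The AOR method.* Let $\max(8\varepsilon^2,\sqrt\sigma)\le\theta\le1$, and take $\omega=1$, $r=2-\theta$. Put $\beta=1-\theta$ and
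$$v_n=x_n-x_{n-1},\qquad u_n=x_n+\beta v_n,\qquad d_n=u_n-x_{n+1}.$$
For $n\ge1$, scheme (2.2) reads $y_n=Y(u_n)$ and $x_{n+1}=X(y_n)$. This is the extrapolation of Nesterov [18] applied to the Gauss-Seidel sweep. Note that $v_{n+1}=\beta v_n-d_n$, so
$$2\langle d_n,v_{n+1}\rangle=\beta^2|v_n|^2-|v_{n+1}|^2-|d_n|^2.\tag{5.5}$$

The function $\Phi$ has an $L$-Lipschitz gradient, with $L=1+\varepsilon$. It is $m$-strongly convex with $m=(1-\varepsilon)\sigma$, because $|z|_H^2\ge\sigma|x|^2$. The vectors $g_n=\nabla\Phi(u_n)=\nabla_xf(u_n,y_n)$ and $d_n$ satisfy (5.4).

Put $\psi_n=\Phi(u_n)-|g_n|^2/(2L)\ge0$. The standard inequality
$$\Phi(u_{n-1})\ge\Phi(u_n)+\langle g_n,u_{n-1}-u_n\rangle+|g_n-g_{n-1}|^2/(2L)$$
gives
$$\begin{aligned}\psi_n-\psi_{n-1}&\le\big\langle g_n,\ v_{n+1}+(d_n-g_n/L)-(d_{n-1}-g_{n-1}/L)\big\rangle\\&\le\langle d_n,v_{n+1}\rangle+\varepsilon|d_n||v_{n+1}|+3\varepsilon|d_n|^2+\varepsilon|d_{n-1}|^2.\end{aligned}$$
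Let $E_n=\psi_n+\frac12\beta^2|v_{n+1}|^2+\varepsilon|d_n|^2$. Using (5.5) and $\varepsilon|d||v|\le\frac18|d|^2+2\varepsilon^2|v|^2$, we obtain
$$E_n-E_{n-1}\le-\tfrac14\theta|v_{n+1}|^2-\tfrac14|d_n|^2.\tag{5.6}$$

Next put $w_n=\theta x_n+\beta v_n$, so that $w_{n+1}=w_n-d_n$. Let $D_n=\frac12|w_{n+1}|^2-\frac12\beta^3|v_{n+1}|^2$. By (5.5),
$$D_n-D_{n-1}=-\theta\langle d_n,u_n\rangle+\tfrac12\theta|d_n|^2+\tfrac12\beta(1-\beta^2)|v_{n+1}|^2.\tag{5.7}$$
Strong convexity and (5.4) give
$$\langle d_n,u_n\rangle\ge\Phi(u_n)+\tfrac14m|u_n|^2-\varepsilon^2|d_n|^2/m.\tag{5.8}$$

Set $\tau=m/(8\theta^2)\le1/8$, and define
$$V_n=E_n+\tau D_n,\qquad Z_n=\Phi(u_n)+\tfrac14m|u_n|^2+|v_{n+1}|^2+|d_n|^2.$$
We have $\frac12\beta(1-\beta^2)\le\theta$ and $\tau\theta\varepsilon^2/m\le1/64$. Hence (5.6)–(5.8) imply
$$V_n-V_{n-1}\le-\tau\theta Z_n.$$
Clearly $V_n\ge0$. Since $w_{n+1}=\theta u_n-\theta d_n+\beta v_{n+1}$, we also have $V_n\le Z_n$.

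It follows that $V_n$, and then $Z_n$, is $O((1+\tau\theta)^{-n})$. This bounds $|x_{n+1}|^2=|u_n-d_n|^2$. It also bounds $|y_n|^2$, because $f(u_n,y_n)-f^*=\Phi(u_n)$. Therefore
$$\rho(2-\theta,1)\le\Big(1+\frac m{8\theta}\Big)^{-1/2}.$$
The smallest permitted $\theta$ gives the stated order for AOR, and $\theta=1$ gives that for Gauss-Seidel.

*Part IV: The SOR method.* Let $\theta=\max(4\varepsilon,\sqrt\sigma)$, $r=\omega=2-\theta$ and $\beta=1-\theta$. Here we use the strong convexity constant $m=(1-\varepsilon)(1-\mu)$ of $f$. It satisfies $\sigma/3\le m\le\theta^2$.

Number the blocks $w_k$ in the order in which they are computed, and let $z_k$ now denote the point formed by $w_{k-1}$ and $w_k$. Then $w_{k+1}=w_{k-1}-\omega d_k$, where $d_k$ is the difference between $w_{k-1}$ and its block minimizer. For $F_k=f(z_k)-f^*$, the curvature bounds give $|d_k|^2\le3F_k$ and
$$F_k-F_{k+1}\ge\tfrac12\big[1-\varepsilon-(1+\varepsilon)\beta^2\big]|d_k|^2\ge\tfrac14\theta|d_k|^2.\tag{5.9}$$

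Put $J_k=\langle d_k,w_{k-1}\rangle$ and $S_k^2=|d_k|^2+|d_{k-1}|^2$. By (5.4), the gradient at $z_k$ has blocks $d_k$ and $-\beta d_{k-1}$, up to an error of length at most $\varepsilon S_k$. Hence
$$F_k+\tfrac12m|z_k|^2\le J_k-\beta J_{k-1}+\beta\omega|d_{k-1}|^2+\varepsilon S_k|z_k|.$$
For $Q_k=\theta|z_{k+1}|^2/(2\omega)-\beta J_k$, this gives
$$Q_k-Q_{k-1}=-J_k+\beta J_{k-1}+\tfrac12\theta\omega|d_k|^2\le-F_k+(2+\varepsilon^2/m)S_k^2.\tag{5.10}$$

Set $\tau=m/(32\theta)$ and $V_k=F_k+F_{k+1}+\tau Q_k$. Since $\tau(2+\varepsilon^2/m)\le\theta/4$, inequalities (5.9) and (5.10) give $V_k-V_{k-1}\le-\tau F_k$. Moreover $\tau\le\sqrt m/32$, so
$$\tau|Q_k|\le\frac{m|z_{k+1}|^2+|d_k|^2+m|z_k|^2}{64}\le\frac{F_k}2.$$
Thus $F_k/2\le V_k\le3F_k$, and $V_k\le V_{k-1}/(1+\tau/3)$. A sweep consists of two such steps, so $\rho(\omega,\omega)\le(1+\tau/3)^{-1}$. This completes the proof. ∎

*Note.* For $\varepsilon=\kappa^{-1/4}$ and large $\kappa$, optimum AOR needs of order $\kappa^{1/2}$ sweeps per digit, while optimum SOR needs of order $\kappa^{3/4}$. In the linear case $\varepsilon=0$ the two optimum worst-case rates coincide.

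For fixed $\varepsilon$, however small, Young's square root cannot be recovered by any method of Section 2.

**THEOREM 4.** *Let $0<\varepsilon<1$ and $\gamma=\pi/(\pi+2\arctan(2/\varepsilon))$, so that $\gamma>1/2$. Then for every $n$*
$$\mathcal E_n(\mathcal N_{\kappa,\varepsilon})\ge\left(\frac{\kappa^\gamma-1}{\kappa^\gamma+1}\right)^{2n}.$$

*Proof.* If $a+ib\in\Lambda_{2/\varepsilon}$, then $|a|\le\mu$ and
$$|b|\le\frac{\varepsilon(\mu^2-a^2)}{4\mu}\le\frac{\varepsilon(1-a^2)}4.$$
So (5.1) holds, and Lemma 4 applies. ∎

## 6. Final Remarks

The worth of the second parameter depends on the strength of the nonlinearity. On nearly quadratic functions it squares the gain of SOR, up to the limit $\sqrt\kappa$. On the whole class $\mathcal F_\kappa$, no number of parameters improves the leading constant of Gauss-Seidel.

These are worst-case statements. Theorems 2 and 4 allow the dimension to grow, and they exclude methods that receive full gradients, which can be accelerated [7], [8], [18].

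Our extremal functions have Lipschitz gradients but need not have a Hessian at the minimizer, so there is no conflict with the local theory of [5]. Higher smoothness alone does not restore a uniform bound for (2.2). Mollification preserves each class $\mathcal F(H,\varepsilon)$, and it changes any fixed number of iterates arbitrarily little.

We have not determined the exact optimum factor in (4.5) for fixed $\kappa$, or the best exponent in Theorem 4.
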